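# Approximate Intersection of Arbitrarily Many Decision Diagrams via Sparse Decision-Diagram-Free Boxes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decision-diagram methods for mixed-integer nonlinear programs keep one diagram per constraint, because intersecting $|K|$ diagrams of width $\omega$ can require width $\omega^{|K|}$. We show that the dependence on $|K|$ disappears when the diagrams share a variable order and each may be missed by $\varepsilon$ in the normalized norm $n^{-1/p}\|\cdot\|_p$ on $[0,1]^n$, for fixed $p<\infty$. First, every such family contains at most $(\omega\log n/\varepsilon)^{O(\omega/\varepsilon^p)}$ diagrams whose common solutions are within $\varepsilon$ of every member. For $\omega\ge4$, $\varepsilon^p\le1/64$, and $\omega/\varepsilon\le\log n$, the worst-case number needed is $(\log n)^{\Theta(\omega/\varepsilon^p)}$. Second, we construct one diagram of width $\exp\big((\omega\log n/\varepsilon)^{O(\log(\omega/\varepsilon))}\big)$ that contains all common solutions, and only points within $\varepsilon$ of every member. For fixed $\omega$ and $\varepsilon$, this gives a linear relaxation of quasi-polynomial size and a quasi-polynomial algorithm for optimization up to this tolerance. Any width bound independent of $|K|$ must be at least exponential in $\omega/\varepsilon^p$, and both upper bounds fail for $p=\infty$.

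**Keywords:** Decision diagrams; Mixed-integer nonlinear programs; DD-free sets; Helly-type theorems; Extended formulations.

## 1. Introduction

Decision diagrams (DDs) give tractable relaxations of individual constraints of a bounded mixed-integer nonlinear program (MINLP) [10, 11]. The difficulty lies in combining them. Even under a common variable order, the widths can multiply when diagrams are intersected [6]. Keeping the diagrams separate and intersecting their convex hulls avoids this growth, but loses much of the interaction among the constraints.

Qiu and Davarnia [18] recover that interaction with cutting planes. They compute the $\ell_p$-distance from a point to an interval decision diagram (IDD) in linear time, and derive cuts from balls and boxes whose interiors avoid the diagram. They prove that the closures generated by these *DD-free sets* converge to the convex hull of the common solutions, and offer this as an alternative to building a joint diagram. The convergence holds in the limit, with no bound on the work needed for a given tolerance. It therefore leaves open whether the exponential cost of intersection can be avoided.

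We study this question for the distance that their method computes, normalized so that the unit cube has diameter one. For every finite $p$ and a common variable order, the size of the relaxation can be made independent of the number of constraints. When the width and the tolerance are fixed, polylogarithmically many of the diagrams enforce all the others to within the tolerance. The whole family can also be replaced by one diagram of quasi-polynomial width.

Both results come from one property of DD-free boxes. A point far from a narrow diagram lies in many DD-free boxes that restrict only a few variables. These boxes are spread over all length scales of the variable order in a way that does not depend on the diagram. A single weighting, or a single random sample of variables, can therefore serve all constraints.

The tolerance has limits. It measures distance to each diagram separately, and it does not bound the violation of the original nonlinear functions. It is vacuous for a constraint on fewer than $\varepsilon^pn$ variables. Our bounds are informative when $\omega/\varepsilon$ is small relative to $n$, and we make no claim of practical efficiency.

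### 1.1. Review of Relevant Work

Relaxed DDs limit width by merging nodes [3, 6]. Davarnia and van Hoeve [11] generate cuts from one diagram at a time, and Lozano et al. [15] study the problem of finding consistent paths in several diagrams. Convergence of closures from forbidden convex sets is established by Averkov [5], by Bienstock et al. [7] for distance oracles, and by Qiu and Davarnia [18] for IDDs. We know of no earlier accuracy guarantee for a joint relaxation of general width-$\omega$ diagrams whose width is subexponential in both $n$ and $|K|$.

Bienstock and Muñoz [8] construct approximate linear formulations when the intersection graph of the entire constraint system has bounded treewidth. Here only the individual diagrams are narrow, and each may involve every variable.

Our selection theorem is of Helly type. Exact integer feasibility may depend on $2^n$ convex constraints [12]. For convex sets without integrality, Adiprasito et al. [1] show that if every $r$ of them have a common point in the Euclidean unit ball, then some point is within $1/\sqrt r$ of all of them. The sets considered here are nonconvex, and the number that must be selected grows with the dimension, although only polylogarithmically.

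Newman [16] tests membership in a width-$\omega$ ordered branching program with $(2^\omega/\varepsilon)^{O(\omega)}$ queries, where $\varepsilon$ is a relative Hamming distance. His query distribution depends on the program. We need one distribution for all diagrams. Ours has quasi-polynomial dependence on $\omega$, at the cost of logarithmic factors in $n$.

Several ingredients are borrowed. Cutting shortest-path labels at a threshold is a classical rounding device [14]. Our sampling recursion resembles that of universal trees [9], and sampling is central to approximation schemes for dense problems [4]. The merging step combines Maurey's empirical method [17] with the merge-and-reduce technique [2].

### 1.2. Contributions

**Contributions to the MINLP literature.** For finite $p$ and a common variable order, Theorem 1 bounds the number of diagrams needed to enforce all the others to a normalized tolerance. Theorem 3 shows that its exponent is optimal up to a constant factor in the range stated in the abstract. For fixed width and tolerance, Corollary 2 gives a quasi-polynomial algorithm. It either proves infeasibility or returns a nearly feasible point whose objective value is at least the optimum.

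**Contributions to the DD literature.** Under the same assumptions, Theorem 2 gives a merging rule with a proven accuracy and a width independent of the number of diagrams. We also prove that the normalized tolerance cannot be replaced by an $\ell_\infty$ tolerance, and that approximate feasibility is NP-hard without a common order.

Section 2 sets up the problem. Section 3 constructs the sparse DD-free boxes. Section 4 uses them to select constraints, and Section 5 uses them to build the joint diagram. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notation

We write $[n]=\{1,\dots,n\}$, and $\log$ has base two. Throughout, $n\ge2$ and $0<\varepsilon\le1/2$. Except in Proposition 3, $p\in[1,\infty)$ is fixed, and implicit constants depend only on $p$. For a nonempty compact set $\mathcal S$, let
$$\delta_p(x,\mathcal S)=n^{-1/p}\min_{y\in\mathcal S}\|x-y\|_p .$$
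Running times count arithmetic operations.

### 2.2. Problem Formulation

After rescaling the variables, consider
$$\zeta^*=\sup\{c^\top x:\ x\in\mathcal P\cap\mathcal D,\ \ g^k(x)\le b_k\ \ \forall k\in K\}.\tag{1}$$
Here $K$ is finite, and $\mathcal D=\prod_i\mathcal D_i$, where each $\mathcal D_i$ is $[0,1]$ or an evenly spaced finite subset of it. The polytope $\mathcal P\subseteq[0,1]^n$ is defined by $m\ge0$ further inequalities $a_j^\top x\le\beta_j$, scaled so that $\|a_j\|_\infty\le1$.

Constraint $k$ comes with an IDD $\mathtt D^k$ whose solution set contains every point of $\mathcal D$ satisfying that constraint. Unless stated otherwise, these diagrams have nonempty solution sets, width at most $\omega$, and the common variable order $x_1,\dots,x_n$. Define
$$\mathcal F=\bigcap_{k\in K}\operatorname{Sol}(\mathtt D^k),\qquad \mathcal F_\varepsilon=\{x\in[0,1]^n:\delta_p(x,\operatorname{Sol}(\mathtt D^k))\le\varepsilon\ \ \forall k\in K\},$$
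$$\mathcal P_\varepsilon=\{x\in[0,1]^n:a_j^\top x\le\beta_j+\varepsilon n\ \ \forall j\in[m]\}.$$

**Definition 1.** A set $J\subseteq K$ is *$\varepsilon$-sufficient* if $[0,1]^n\cap\bigcap_{k\in J}\operatorname{Sol}(\mathtt D^k)\subseteq\mathcal F_\varepsilon$. An IDD $\mathtt D^*$ in the same variable order is *$\varepsilon$-joint* if
$$\mathcal P\cap\mathcal F\subseteq\operatorname{Sol}(\mathtt D^*)\subseteq\mathcal P_\varepsilon\cap\mathcal F_\varepsilon .$$

### 2.3. Decision Diagram Overview

An IDD $\mathtt D$ has node layers $\mathtt U_0,\dots,\mathtt U_n$. The first contains only the root, and the last only the terminal. An arc of layer $i$ goes from $\mathtt U_{i-1}$ to $\mathtt U_i$ and is labeled by a nonempty closed subinterval of $[0,1]$. A root–terminal path represents the product of its labels, and $\operatorname{Sol}(\mathtt D)$ is the union of these products. The width is $\max_i|\mathtt U_i|$.

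A convex set is *DD-free* if its interior avoids $\operatorname{Sol}(\mathtt D)$ [18]. We let $A$ denote the total number of arcs in the diagrams $\mathtt D^k$.

## 3. Sparse DD-Free Boxes

This section shows that a point far from a diagram lies in a large, structured family of DD-free boxes. We use the parameters
$$M=\lceil4/\varepsilon\rceil,\qquad \gamma=(\varepsilon/2)^p,\qquad L=\lceil\log n\rceil+1,\qquad \kappa=2\omega L/\gamma .$$

### 3.1. Words and Patterns

Let $\Sigma=\{0,1/M,\dots,(M-1)/M\}$. The *cell* of a letter $\sigma\in\Sigma$ is $[\sigma,\sigma+1/M]$. A word $z\in\Sigma^n$ *represents* $x$ if each $x_i$ lies in the cell of $z_i$.

A *pattern* assigns letters to a set $I\subseteq[n]$ of positions, and $z_I$ denotes the restriction of $z$ to $I$. The box of a pattern confines each $x_i$ with $i\in I$ to its cell and leaves the other variables unrestricted. The pattern is *free for* $\mathtt D$ if this box is disjoint from $\operatorname{Sol}(\mathtt D)$. The box is then DD-free.

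An arc of layer $i$ *conflicts* with the letter at position $i$ if its label misses that letter's cell. A pattern is free exactly when every root–terminal path has an arc conflicting with it. As in [18, Section 5.2], this can be checked by one reachability computation. We call $z$ *far from* $\mathtt D$ if every root–terminal path has at least $\gamma n$ arcs conflicting with $z$.

**Lemma 1.** *Suppose that $z$ represents $x$.*

(i) *If $x\in\operatorname{Sol}(\mathtt D)$, then no pattern $z_I$ is free for $\mathtt D$.*

(ii) *If $\delta_p(x,\operatorname{Sol}(\mathtt D))>\varepsilon$, then $z$ is far from $\mathtt D$.*

*Proof.* Part (i) holds because the box of $z_I$ contains $x$. For (ii), suppose that some path has fewer than $\gamma n$ conflicts. It represents a point $y$ with $|x_i-y_i|\le1$ at the conflicting layers and $|x_i-y_i|\le1/M$ elsewhere. Hence $n^{-1/p}\|x-y\|_p\le\gamma^{1/p}+1/M<\varepsilon$. ∎

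### 3.2. A Tree-Indexed Family of Free Patterns

Split $[n]$ into two intervals of nearly equal size, and repeat until only singletons remain. The intervals in this binary tree, including $[n]$, are called *blocks*. Each position belongs to at most $L$ blocks, so $\sum_B|B|\le nL$.

Associate a variable $t_B\in[0,1]$ with each block. In probability statements, these variables are independent and uniform.

**Lemma 2.** *If $z$ is far from an IDD $\mathtt D$ of width at most $\omega$, then there is a map $t\mapsto W(t)\subseteq[n]$ with the following properties.*

(i) *For every $t$, the pattern $z_{W(t)}$ is free for $\mathtt D$.*

(ii) *The event $i\in W$ depends only on the variables of the blocks containing $i$. If $i\in B$ and all variables except $t_B$ are fixed arbitrarily, this event has probability at most $\kappa/|B|$.*

(iii) *$\mathbb E|W|\le2\omega/\gamma$.*

*Proof.* Discard the nodes that cannot be reached from the root. Let $\phi(u)$ be the least number of conflicts on a path from the root to $u$. Then $\phi$ is integer-valued, vanishes at the root, and is at least $\gamma n$ at the terminal.

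Put $\theta=\gamma/(2L)$. For an offset $r_0\in[0,\gamma n/2)$, define the thresholds
$$r_i=r_0+\theta\Big(\sum_{B\ni i}t_B|B|+\sum_{B:\ \max B<i}|B|\Big),\qquad i\in[n].$$
A block contributes $0$ before its positions, $\theta t_B|B|$ on them, and $\theta|B|$ after them. Consequently,
$$0\le r_0\le r_1\le\dots\le r_n\le r_0+\theta nL<\gamma n .$$
Set
$$W(t)=\{i\in[n]:\lfloor r_i\rfloor\in\phi(\mathtt U_{i-1})\}.$$

To prove (i), consider a root–terminal path with nodes $u_0,\dots,u_n$. There is a first index $i\ge1$ with $\phi(u_i)>r_i$, and it satisfies
$$\phi(u_{i-1})\le r_{i-1}\le r_i<\phi(u_i)\le\phi(u_{i-1})+1 .$$
Thus $i\in W$. The arc of layer $i$ conflicts with $z_i$, since otherwise $\phi(u_i)\le\phi(u_{i-1})$.

The first statement in (ii) follows from the formula for $r_i$. When only $t_B$ varies, $r_i$ is uniform on an interval of length $\theta|B|$. The event $i\in W$ confines $r_i$ to at most $\omega$ unit intervals. Its probability is therefore at most $\omega/(\theta|B|)=\kappa/|B|$.

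Finally, if $r_0$ is also chosen uniformly, each position belongs to $W$ with probability at most $2\omega/(\gamma n)$. Some fixed value of $r_0$ therefore gives (iii). ∎

## 4. Selecting a Sufficient Set of Diagrams

We now assign weights to patterns without reference to the diagrams. A diagram will be selected only if it contributes enough weight in new free patterns.

For $I=\{i_1<\dots<i_s\}$, let $B_1=[n]$. For $j\ge2$, let $B_j$ be the largest block that contains $i_j$ but not $i_{j-1}$. Every pattern on $I$ receives the weight
$$\nu(I)=\prod_{j=1}^s|B_j|^{-1}.$$
Let $q=\lfloor4\omega/\gamma\rfloor$, and call a pattern *short* if it has between $1$ and $q$ positions.

**Lemma 3.** *The short patterns have total weight at most $2(ML)^q$. If $z$ is far from $\mathtt D^k$, then the short patterns of the form $z_I$ that are free for $\mathtt D^k$ have total weight at least $\kappa^{-q}/2$.*

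*Proof.* Given $i_{j-1}$, the block $B_j$ is the sibling of a block containing $i_{j-1}$. There are at most $L$ such siblings, and summing $1/|B_j|$ over the positions in one of them gives $1$. Hence $\sum_{|I|=s}\nu(I)\le L^{s-1}$. The total weight is at most $\sum_{s=1}^qM^sL^{s-1}\le2(ML)^q$.

For the second statement, take $W$ from Lemma 2. The interval $B_j$ contains none of $i_1,\dots,i_{j-1}$, so their membership in $W$ does not depend on $t_{B_j}$. Conditioning on all the other variables gives
$$\Pr[i_1,\dots,i_j\in W]\le\frac{\kappa}{|B_j|}\Pr[i_1,\dots,i_{j-1}\in W].$$
Thus $\Pr[W=I]\le\kappa^{|I|}\nu(I)$. The pattern $z_W$ is always free, and it is nonempty because $\operatorname{Sol}(\mathtt D^k)\neq\emptyset$. By Markov's inequality,
$$\frac12\le\Pr[|W|\le q]\le\kappa^q\sum_{I:\ z_I\text{ short and free}}\nu(I).\qquad∎$$

**Algorithm 1: Diagram selection**

*Input:* the diagrams $\mathtt D^k$ and the tolerance $\varepsilon$. *Output:* a set $J\subseteq K$.

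1. Set $J=\emptyset$ and leave all short patterns unmarked.
2. For each $k\in K$, find the unmarked short patterns that are free for $\mathtt D^k$. If their total weight is at least $\kappa^{-q}/2$, mark them and add $k$ to $J$.
3. Return $J$.

**Theorem 1 (Diagram selection).** *Let $p<\infty$, and let the diagrams have a common variable order and width at most $\omega$. Algorithm 1 returns an $\varepsilon$-sufficient set $J$ with*
$$|J|\le h:=4(\kappa ML)^q=(\omega\log n/\varepsilon)^{O(\omega/\varepsilon^p)}.$$
*It runs in time $A\,(nM)^{O(q)}$, which is polynomial for fixed $\omega$ and $\varepsilon$.*

*Proof.* Each selection marks new patterns of weight at least $\kappa^{-q}/2$, so Lemma 3 gives $|J|\le h$. At termination, the unmarked short patterns that are free for any one diagram have weight less than $\kappa^{-q}/2$.

Let $x\in[0,1]^n$ belong to every selected diagram, and let $z$ represent $x$. By Lemma 1(i), no pattern $z_I$ is marked. By Lemma 3, $z$ is not far from any $\mathtt D^k$. Lemma 1(ii) now gives $x\in\mathcal F_\varepsilon$.

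There are at most $(nM+1)^q$ short patterns, and each requires one reachability computation per diagram. This gives the running time. ∎

The next corollary states the result in Helly form and applies it to cut closures. We use the theorem of [18, Section 4.2] that the iterated closures of $\mathcal P$, generated by the DD-free $\ell_p$-balls of the diagrams indexed by $J$, decrease to $\operatorname{conv}\big(\mathcal P\cap\bigcap_{k\in J}\operatorname{Sol}(\mathtt D^k)\big)$.

**Corollary 1.** *In the setting of Theorem 1, if every subfamily of at most $h$ diagrams has a common solution in $\mathcal P$, then $\mathcal P\cap\mathcal F_\varepsilon\ne\emptyset$. Moreover, the closures generated from $J$ alone decrease to a set between $\operatorname{conv}(\mathcal P\cap\mathcal F)$ and $\operatorname{conv}(\mathcal P\cap\mathcal F_\varepsilon)$.*

*Proof.* Both statements follow from
$$\mathcal P\cap\mathcal F\subseteq\mathcal P\cap\bigcap_{k\in J}\operatorname{Sol}(\mathtt D^k)\subseteq\mathcal P\cap\mathcal F_\varepsilon.\qquad∎$$

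## 5. A Joint Interval Decision Diagram

The product of the selected diagrams has width at most $\omega^h$. This bound is independent of $|K|$, but doubly exponential in $\omega/\varepsilon^p$. In this section, we reduce the logarithm of the width to a quasi-polynomial in $\omega/\varepsilon$, and we also incorporate the inequalities of $\mathcal P$. We first construct a random sample that detects distance from any diagram. We then merge partial words that this sample can hardly distinguish.

### 5.1. A Sample Common to All Diagrams

Put
$$R=\lceil6\kappa\ln(2L)\rceil,\qquad d=\lfloor\log_{4/3}(2\omega/\gamma)\rfloor+1,\qquad Q=(LR)^d .$$
Thus $Q=(\omega\log n/\varepsilon)^{O(\log(\omega/\varepsilon))}$.

A *probe of order $0$* does nothing. A *probe of order $j\ge1$*, started at a block $B$, descends to a uniformly random position of $B$. At each step it enters a child with probability proportional to that child's size, and starts $R$ independent probes of order $j-1$ at the other child. Its *trace* is the set of positions reached by it and by all probes that it starts, directly or indirectly. By induction, a probe of order $j\ge1$ involves at most $(LR)^{j-1}$ probes of positive order, including itself.

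Let $Z$ be the union of the traces of $R$ independent probes of order $d$ started at $[n]$. At most $Q$ probes of positive order are involved, so $|Z|\le Q$.

**Proposition 1.** *If $z$ is far from an IDD $\mathtt D$ of width at most $\omega$, then $z_Z$ is free for $\mathtt D$ with probability at least $1/2$.*

*Proof.* Take $W$ from Lemma 2. Given values of the variables of the strict ancestors of a block $B$, let $\mu(B)$ be the expectation of $|W\cap B|$ over the remaining variables. A set $Y$ *covers* $B$, for these ancestor values, if the variables of $B$ and its descendants can be chosen so that $W\cap B\subseteq Y$. If $\mu(B)<1$, the empty set covers $B$. We prove the following by induction on $j$.

*Claim.* For any ancestor values with $\mu(B)<(4/3)^j$, the trace of a probe of order $j$ started at $B$ covers $B$ with probability at least $1/(6\kappa)$.

The claim is immediate when $\mu(B)<1$, which includes the case $j=0$. Suppose that $\mu(B)\ge1$.

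*Step 1: a descending walk.* Draw the variables of $B$ and its descendants at random. For a block $B'\subseteq B$, the quantity $\mu(B')$ is now a random variable. Lemma 2(ii), applied with $t_B$, gives
$$\mathbb E\,\mu(B')\le\kappa|B'|/|B|.\tag{2}$$
Start a walk at $B_0=B$. From a block with children, move to the child with the larger value of $\mu$ if that value is at least $1$, breaking ties to the left. Otherwise stop. The walk also stops at a singleton. Every visited block has $\mu\ge1$.

Let $Y_s$ be the sum of $\mu$ over the children of the visited block $B_s$. Put $Y_s=0$ if $B_s$ is a singleton or the walk ended earlier. Given the variables of $B_0,\dots,B_{s-1}$, the expectation of $Y_s$ is either $0$ or $\mu(B_s)$, and $\mu(B_s)\le Y_{s-1}$ for $s\ge1$. Hence $(Y_s)$ is a nonnegative supermartingale with $\mathbb EY_0\le\mu(B)$.

By the maximal inequality for such supermartingales, with probability at least $1/3$ we have $Y_s<\frac32\mu(B)$ for all $s$. Call such a walk *good*. Whenever a good walk enters a child, the sibling $B'$ that it passes over satisfies
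$$\mu(B')\le Y_s/2<\tfrac34\mu(B)<(4/3)^{j-1}.\tag{3}$$

*Step 2: good walks end in many places.* Among the blocks at which some good walk ends, let $G_1,\dots,G_g$ be the maximal ones. They are pairwise disjoint. Every good walk visits some $G_a$, and then $\mu(G_a)\ge1$. Markov's inequality and (2) give
$$\frac13\le\sum_{a=1}^g\Pr[\mu(G_a)\ge1]\le\frac{\kappa}{|B|}\sum_{a=1}^g|G_a| .$$
The position $i$ reached by the probe therefore lies in some $G_a$ with probability at least $1/(3\kappa)$.

*Step 3: completing the cover.* Condition on such a position $i\in G_a$. Choose a good walk ending at $G_a$, and fix the variables of its visited blocks. If $G_a$ is a singleton, then $W\cap G_a\subseteq\{i\}$. Otherwise both children of $G_a$ have $\mu<1$, so their variables and those below can be chosen to make $W\cap G_a$ empty.

The rest of $B$ is partitioned by the siblings that the walk passes over, of which there are at most $L$. The probe passes over the same siblings and starts $R$ independent probes of order $j-1$ at each. By (3) and the induction hypothesis, each sibling fails to be covered with probability at most
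$$\big(1-1/(6\kappa)\big)^R\le1/(2L).$$
All of them are thus covered with probability at least $1/2$. The required choices of variables lie in disjoint subtrees, so Lemma 2(ii) allows us to combine them. This proves the claim.

Finally, $\mu([n])\le2\omega/\gamma<(4/3)^d$. With probability at least $1-1/(2L)\ge1/2$, one of the $R$ initial probes covers $[n]$. In that case $Z\supseteq W(t)$ for some $t$, and $z_Z$ is free by Lemma 2(i). ∎

Call a pattern *admissible* if it is not free for any $\mathtt D^k$, and define
$$\alpha(z)=\Pr[z_Z\text{ is admissible}].$$
If $z$ represents $x$, then Lemma 1 and Proposition 1 give
$$x\in\mathcal F\ \Longrightarrow\ \alpha(z)=1,\qquad\qquad \alpha(z)>\tfrac12\ \Longrightarrow\ x\in\mathcal F_\varepsilon.\tag{4}$$
From here on, the diagrams enter only through admissibility.

### 5.2. Profiles and Merging

For a block $B$ and $\tau\in\{0,\dots,Q\}^d$, start $\tau_j$ independent probes of each order $j\in[d]$ at $B$. Let $Z_\tau$ be the union of their traces. The *profile* of a partial word $y\in\Sigma^B$ has two kinds of coordinates:

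- $\Pr[\pi\cup y_{Z_\tau}\text{ is admissible}]$, for every $\tau$ and every pattern $\pi$ on at most $Q$ positions outside $B$;
- $|B|^{-1}\sum_{i\in B}a_{ji}y_i$, for every $j\in[m]$.

There are at most $C=(Q+1)^d(nM+1)^Q+m$ coordinates. Put
$$\eta=\frac{\varepsilon}{8QL},\qquad S=\lceil8\eta^{-2}\ln(4C)\rceil,\qquad N=(nM+1)^{SdQ^2}.$$
Two partial words on $B$ are *close* if their profiles differ by at most $\eta$ in every coordinate. The next two lemmas bound the number of states left by merging close words and the error that merging causes.

**Lemma 4.** *A set of partial words on $B$, no two of which are close, has at most $N$ members.*

*Proof.* An *observation* of $y$ lists the traces of $Q$ independent probes of each order $1,\dots,d$ started at $B$, together with the letters of $y$ on those traces. Each trace has at most $Q$ positions, so there are at most $(nM+1)^{dQ^2}$ possible observations.

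Each profile coordinate is the expectation of a fixed $[-1,1]$-valued function of the observation. For the first kind, use the first $\tau_j$ probes of each order $j$. For the second kind, use $a_{ji}y_i$ at the uniformly distributed position reached by the first probe of order $1$.

By Hoeffding's inequality, an average over $S$ independent observations misses a given coordinate by more than $\eta/2$ with probability at most $2e^{-S\eta^2/8}\le1/(2C)$. Thus every $y$ has a list of $S$ observations that approximates its entire profile within $\eta/2$. Two words with the same list are close, and there are at most $N$ lists. ∎

Let $\lambda_B$ be the probability that a probe of positive order enters or is started at $B$ during the generation of $Z$. Each probe visits at most $L$ blocks, so
$$\sum_B\lambda_B\le QL.\tag{5}$$

**Lemma 5.** *Suppose that $z,z'\in\Sigma^n$ agree outside $B$ and that $z_B,z'_B$ are close. Then*
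$$|\alpha(z)-\alpha(z')|\le\eta\lambda_B,\qquad |a_j^\top(z-z')|\le\eta|B|\quad\forall j\in[m].$$

*Proof.* Condition on all moves made at blocks not contained in $B$. This determines $Z\setminus B$, and the number $\tau_j\le Q$ of probes of each order $j$ that enter or are started at $B$. The set $Z\cap B$ is then distributed as $Z_\tau$.

The conditional probabilities of admissibility for $z$ and $z'$ are corresponding profile coordinates, with $\pi=z_{Z\setminus B}$. They differ by at most $\eta$, and they coincide if $\tau=0$. Averaging proves the first bound. The second follows from the coordinates of the second kind. ∎

### 5.3. IDD Construction

**Algorithm 2: Joint IDD construction**

*Input:* the diagrams $\mathtt D^k$, the polytope $\mathcal P$, and $\varepsilon$. *Output:* an IDD $\mathtt D^*$.

1. For each singleton block, make every letter its own *representative*.
2. Process the other blocks from the bottom up. At $B$, form all concatenations of a representative of the left child and one of the right child. Choose a maximal subset with no two members close, and make these the representatives of $B$. Assign each concatenation to a representative close to it.
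3. Accept a representative $y$ of $[n]$ if $\alpha(y)\ge7/8$ and $a_j^\top y\le\beta_j+\varepsilon n/2$ for all $j\in[m]$.
4. For $0\le i<n$, create one node of layer $i$ for each choice of representatives for the maximal blocks contained in $[i]$.
5. From each node of layer $i-1$, create one arc per letter, labeled by its cell. To find the head, append the letter and repeatedly replace representatives of two sibling blocks by the representative assigned to their concatenation. For $i=n$, keep the arc, directed to the terminal, only if the resulting representative is accepted.

We first prove correctness and the width bound, and then the running time.

**Theorem 2 (Joint diagram).** *Let $p<\infty$, and let the diagrams have a common variable order and width at most $\omega$. Algorithm 2 returns an $\varepsilon$-joint IDD of width at most $(m+2)^E$, where*
$$E=(\omega\log n/\varepsilon)^{O(\log(\omega/\varepsilon))}.$$
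*The bound does not depend on $|K|$.*

*Proof.* Take $z\in\Sigma^n$, and apply the replacements of Step 2 one block at a time, from the bottom up. The final word $\hat z$ is the representative that $\mathtt D^*$ computes while reading $z$. Lemma 5, (5), and $\sum_B|B|\le nL$ give
$$|\alpha(z)-\alpha(\hat z)|\le\eta QL\le\tfrac18,\qquad |a_j^\top(z-\hat z)|\le\eta nL\le\tfrac{\varepsilon n}{8}.$$
If $z$ represents $x$, then also $|a_j^\top(x-z)|\le n/M\le\varepsilon n/4$.

Suppose that $x\in\mathcal P\cap\mathcal F$, and let $z$ represent $x$. By (4), $\alpha(\hat z)\ge7/8$. Moreover, $a_j^\top\hat z\le\beta_j+3\varepsilon n/8$. Hence $\hat z$ is accepted and $x\in\operatorname{Sol}(\mathtt D^*)$.

Conversely, a point $x\in\operatorname{Sol}(\mathtt D^*)$ is represented by a word $z$ for which $\hat z$ is accepted. Then $\alpha(z)\ge3/4$, so $x\in\mathcal F_\varepsilon$ by (4). Also $a_j^\top x\le\beta_j+7\varepsilon n/8$, so $x\in\mathcal P_\varepsilon$.

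By Lemma 4, each block has at most $N$ representatives. A prefix consists of at most $L$ maximal blocks, so the width is at most $N^L$. Each of $L$, $d$, $1/\varepsilon$, and $\ln(nM+1)$ is $O(Q)$. Substituting the definitions of $C$, $S$, and $N$ gives $L\ln N\le Q^{O(1)}\ln(m+2)$, as required. ∎

**Proposition 2.** *Algorithm 2 can be implemented deterministically in time $A\,(m+2)^{E}$, after increasing the implicit constant in $E$.*

*Proof.* The set $Z_\tau$ is determined by at most $dQ^2$ choices of a position. A profile coordinate can therefore be computed by enumerating at most $n^{dQ^2}$ outcomes and testing admissibility in $O(A)$ time for each. The same applies to $\alpha$.

There are fewer than $2n$ blocks, each with at most $N^2$ concatenations and $C$ coordinates. The output has at most $nMN^L$ arcs. Apart from the single factor $A$, all these quantities are at most $(m+2)^{Q^{O(1)}}$. ∎

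**Corollary 2.** *In the setting of Theorem 2, the following hold, with $E$ as in Proposition 2.*

(i) *Some polytope $\mathcal Q$ with an extended formulation of size $O((m+2)^E)$ satisfies*
$$\operatorname{conv}(\mathcal P\cap\mathcal F)\subseteq\mathcal Q\subseteq\mathcal P\cap\operatorname{conv}(\mathcal P_\varepsilon\cap\mathcal F_\varepsilon).$$

(ii) *In time $O(A\,(m+2)^E)$, one can either prove that (1) is infeasible or find $x\in\mathcal D\cap\mathcal P_\varepsilon\cap\mathcal F_\varepsilon$ with $c^\top x\ge\zeta^*$.*

*For fixed $\omega$ and $\varepsilon$, both bounds are quasi-polynomial in the input size.*

*Proof.* For (i), replace each arc of $\mathtt D^*$ by two copies labeled by its endpoints. Given a unit root–terminal flow, let $x_i$ be the flow-weighted sum of the labels in layer $i$. By path decomposition, these points form $\operatorname{conv}(\operatorname{Sol}(\mathtt D^*))$; see [11]. Intersect this set with $\mathcal P$.

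For (ii), delete each arc of layer $i$ whose label misses $\mathcal D_i$. Give every remaining arc the maximum of $c_ix_i$ over the points of $\mathcal D_i$ in its label. Every feasible point of (1) is represented by a remaining path. If there is no path, the problem is infeasible. Otherwise, a longest path gives the required point. ∎

## 6. Lower Bounds

### 6.1. Dependence on Width, Tolerance, and Dimension

The logarithm in Theorem 1 came from the number of scales in the block tree. The following construction shows that it is necessary, by storing information in the scale of an oscillation.

**Theorem 3.** *Let $\omega\ge4$, $\varepsilon^p\le1/64$, and $\ell_0=\lfloor\log(\varepsilon^pn/\omega)\rfloor\ge16$. There is a family of diagrams of width at most $\omega$ in a common order, with $m=0$, for which every $\varepsilon$-sufficient set has size at least*
$$\ell_0^{\,\omega/(384\varepsilon^p)}.$$
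*Every $\varepsilon$-joint IDD for this family has at least that width.*

*Proof.* Put
$$s=\lfloor(\omega-1)/3\rfloor,\qquad b=\lfloor s/(16\varepsilon^p)\rfloor,\qquad \ell=\lfloor\log(n/(4b))\rfloor .$$
Then $s\ge\omega/6$, $b\ge4s$, $b\ge\omega/(192\varepsilon^p)$, and $\ell\ge\ell_0$. Also $4b\,2^\ell\le n<8b\,2^\ell$.

For $0\le a<\ell$, let $w_a\in\{0,1\}^{2^\ell}$ alternate runs of $2^a$ zeros and $2^a$ ones. Let $\mathcal E_a$ consist of the binary strings of this length that are constant on each aligned interval of length $2^{a+1}$. Then $w_{a'}\in\mathcal E_a$ for $a'>a$, whereas $w_a$ has Hamming distance $2^{\ell-1}$ from $\mathcal E_a$. Encode the symbol $a$ by the two segments $w_aw_{\ell-1-a}$.

Choose a maximal code $\mathcal C\subseteq\{0,\dots,\ell-1\}^b$ with pairwise Hamming distance at least $s$. A ball of radius $s-1$ has at most $2^b\ell^s$ points. Since $\ell\ge16$ and $s\le b/4$,
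$$|\mathcal C|\ge\frac{\ell^b}{2^b\ell^s}\ge\ell^{b/2}\ge\ell_0^{\,\omega/(384\varepsilon^p)}.$$
For $e,f\in\mathcal C$, let $x(e,f)$ be the encoding of $e$ followed by that of $f$, padded with zeros to length $n$. It has $4b$ segments.

Define a diagram $\mathtt D(e,f)$ on binary vectors as follows. A segment *passes* if it belongs to $\mathcal E_a$, where $w_a$ is the corresponding segment of $x(e,f)$. The diagram accepts when at least $s$ segments pass. Until that count is reached, it stores the count and either the last bit read or the fact that the current segment has failed. Its width is at most $3s+1\le\omega$.

Any other pair $(e',f')$ differs from $(e,f)$ in at least $s$ symbols. Each differing symbol increases the index of one of its two segments, so $x(e',f')\in\operatorname{Sol}(\mathtt D(e,f))$. On the other hand,
$$\delta_p\big(x(e,f),\operatorname{Sol}(\mathtt D(e,f))\big)^p\ge\frac{s\,2^{\ell-1}}{n}>\frac{s}{16b}\ge\varepsilon^p.\tag{6}$$

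Take the family of all $\mathtt D(e,f)$ with $e\ne f$. If a member $\mathtt D(e,f)$ is omitted, then $x(e,f)$ satisfies the others but is not in $\mathcal F_\varepsilon$. Hence an $\varepsilon$-sufficient set contains all $|\mathcal C|(|\mathcal C|-1)\ge|\mathcal C|$ members.

Each $x(e,e)$ belongs to $\mathcal F$, so it has a path in any $\varepsilon$-joint IDD. Suppose that the paths for $x(e,e)$ and $x(f,f)$, with $e\ne f$, share a node after the first $2b$ segments. Joining the first prefix to the second suffix gives a path for $x(e,f)$, contrary to (6). That layer therefore has at least $|\mathcal C|$ nodes. ∎

**Corollary 3.** *For sufficiently large $n$, $\omega\ge4$, $\varepsilon^p\le1/64$, and $\omega/\varepsilon\le\log n$, the worst-case size of a smallest $\varepsilon$-sufficient set is $(\log n)^{\Theta(\omega/\varepsilon^p)}$.*

*Proof.* In this range, $\omega\log n/\varepsilon\le\log^2n$ and $\ell_0\ge\frac12\log n$. Apply Theorems 1 and 3. ∎

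### 6.2. The Norm and the Variable Order

For $p=\infty$, where $\delta_\infty$ is the ordinary $\ell_\infty$-distance, the full product width can be necessary.

**Proposition 3.** *Let $p=\infty$ and $m=0$. There are $2^n$ diagrams of width two with no proper $\varepsilon$-sufficient subfamily. For even $n$, there are also $|K|=n/2$ diagrams of width two for which every $\varepsilon$-joint IDD has width at least $2^{|K|}$.*

*Proof.* For each $y\in\{0,1\}^n$, represent $\{0,1\}^n\setminus\{y\}$ by recording whether a disagreement with $y$ has occurred. The point $y$ has distance one from this set and belongs to all the others. This proves the first statement.

For the second, use the constraints $x_i=x_{i+n/2}$ on binary vectors. All points $(y,y)$ are feasible, while $(y,y')$ has distance one from some diagram whenever $y\ne y'$. As in Theorem 3, the paths of the $2^{n/2}$ feasible points need distinct middle nodes. ∎

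Finally, we consider different variable orders. We use Feige's result [13] on 3-CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some constant $\rho>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment violates at least a $\rho$ fraction of the clauses.

**Proposition 4.** *For each finite $p$, there is an $\varepsilon>0$ such that distinguishing $\mathcal F\ne\emptyset$ from $\mathcal F_\varepsilon=\emptyset$ is NP-hard for $13$ diagrams of width two, each with its own variable order.*

*Proof.* Each clause shares variables with at most $12$ others. Greedy coloring therefore splits the clauses into $13$ classes of variable-disjoint clauses. Ordering the variables clause by clause represents each class by a binary diagram of width two. A satisfying assignment belongs to $\mathcal F$.

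Suppose that $x\in\mathcal F_\varepsilon$, and round it to a nearest binary vector $\bar x$. If a binary vector $y$ has $y_i\ne\bar x_i$, then $|x_i-y_i|\ge1/2$. Thus $\bar x$ differs from some solution of each class in at most $(2\varepsilon)^pn$ positions. It violates at most $13(2\varepsilon)^pn$ of the $5n/3$ clauses. For sufficiently small $\varepsilon$, this is less than a $\rho$ fraction. ∎

## 7. Conclusion

For diagrams in a common variable order, a normalized $\ell_p$ tolerance with $p<\infty$ removes the number of constraints from the width needed to intersect them. The number of diagrams that must be retained is $(\log n)^{\Theta(\omega/\varepsilon^p)}$ in the range of Corollary 3. Merging partial solutions by their profiles gives a single diagram of quasi-polynomial width for fixed $\omega$ and $\varepsilon$. Both results rest on the family of sparse DD-free boxes in Lemma 2.

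The width bound is not known to be tight. Two questions remain open: whether polynomial width in $n$ suffices for fixed $\omega$ and $\varepsilon$ when $m=0$, and whether $E$ in Theorem 2 can be made polynomial in $\omega$, $1/\varepsilon$, and $\log n$.

## References

[1] K. Adiprasito, I. Bárány, N. H. Mustafa, T. Terpai. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete Comput. Geom.* 64, 2020.

[2] P. K. Agarwal, S. Har-Peled, K. R. Varadarajan. Approximating extent measures of points. *J. ACM* 51, 2004.

[3] H. R. Andersen, T. Hadžić, J. N. Hooker, P. Tiedemann. A constraint store based on multivalued decision diagrams. *Proc. CP*, 2007.

[4] S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58, 1999.

[5] G. Averkov. On finite generation and infinite convergence of generalized closures from the theory of cutting planes. arXiv:1106.1526, 2011.

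[6] D. Bergman, A. A. Cire, W.-J. van Hoeve, J. N. Hooker. *Decision Diagrams for Optimization*. Springer, 2016.

[7] D. Bienstock, C. Chen, G. Muñoz. Outer-product-free sets for polynomial optimization and oracle-based cuts. *Math. Program.* 183, 2020.

[8] D. Bienstock, G. Muñoz. LP formulations for polynomial optimization problems. *SIAM J. Optim.* 28, 2018.

[9] W. Czerwiński, L. Daviaud, N. Fijalkow, M. Jurdziński, R. Lazić, P. Parys. Universal trees grow inside separating automata: Quasi-polynomial lower bounds for parity games. *Proc. SODA*, 2019.

[10] D. Davarnia et al. A graphical framework for global optimization of mixed-integer nonlinear programs. 2026.

[11] D. Davarnia, W.-J. van Hoeve. Outer approximation for integer nonlinear programs via decision diagrams. *Math. Program.* 187, 2021.

[12] J.-P. Doignon. Convexity in cristallographical lattices. *J. Geom.* 3, 1973.

[13] U. Feige. A threshold of ln n for approximating set cover. *J. ACM* 45, 1998.

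[14] N. Garg, V. V. Vazirani, M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.* 25, 1996.

[15] L. Lozano, D. Bergman, J. C. Smith. On the consistent path problem. *Oper. Res.* 68, 2020.

[16] I. Newman. Testing membership in languages that have small width branching programs. *SIAM J. Comput.* 31, 2002.

[17] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.

[18] J. Qiu, D. Davarnia. Intersection cuts for mixed-integer nonlinear programs via decision-diagram-free sets. arXiv:2611.19197, 2026.
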